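# Basis Selection without Local Minima: A Sharp Threshold for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) removes some of the local minima that obstruct $\ell_0$-norm minimization. We determine exactly when it removes all of them, whatever the dictionary. Suppose that one or more signals in $\mathbb R^N$ are built from the same $k<N$ basis vectors, and let $\theta_a$ be the angle between the $a$-th row of weights and the span of the other rows. We prove that the SBL cost is free of non-degenerate local minima for every dictionary if and only if $N\ge\frac12\sum_a(1+1/\sin\theta_a)$. Above this threshold, the standard EM iteration finds the maximally sparse solution for every dictionary in general position. It does so from every positive initialization, at a linear rate that does not depend on the dictionary. With noise, well-conditioned rows and a suitable regularization parameter, every stationary point attains the minimax prediction rate, with no assumption on the coherence or conditioning of the dictionary.

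## 1 Introduction

In neuromagnetic imaging, array processing and multitask regression, several signals must be explained by one small set of basis vectors. The underlying problem is

$$\min_W\ \#\{\text{nonzero rows of }W\},\qquad\text{s.t. } T=\Phi W. \tag{1}$$

Here $\Phi\in\mathbb R^{N\times M}$ has rank $N<M$ and columns $\phi_i$, and $T\in\mathbb R^{N\times L}$ holds $L$ signals. We write $W_0$ for the generating weights and call its $k$ nonzero rows the *sources*. The dictionary has the unique representation property (URP) if any $N$ of its columns are linearly independent.

Each classical approach to (1) has a weakness. Concave penalties, as in M-FOCUSS [2], have a local minimum at every basic feasible solution, however large $L$ is. The convex group lasso can fail even for linearly independent sources [3], and its optimal error bounds assume restricted eigenvalues [4]. MUSIC solves (1) under the URP when the sources are linearly independent and $k<N$ [5]. Its noise guarantees, however, require an accurate estimate of the signal subspace [6], which is unavailable when the active columns are nearly dependent.

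Wipf and Rao [1] proposed SBL [7] as a remedy for $L=1$. Their ideal was an objective with no non-degenerate local minima. They showed that SBL removes many such minima, and noted that it removes all of them when $k=1$. They later proved the corresponding result for $L\ge k$ and *exactly orthogonal* sources [8].

Real sources are correlated, and SBL is valued in applications for tolerating this [9, 10]. Existing theory gives only a partial account. The guarantees of [11] concern the global minimum under independent Gaussian sources, and the unimodality theorem of [12] requires a separation of magnitudes that depends on the dictionary.

In this paper we show that one number settles the question. Let $\mathcal S$ index the sources, and let $\theta_a\in[0,\pi/2]$ be the angle between source $a$ and the span of the others, with $\theta_a=\pi/2$ if $k=1$. Define

$$N_*\triangleq\frac12\sum_{a\in\mathcal S}\left(1+\frac1{\sin\theta_a}\right)\in[k,\infty]. \tag{2}$$

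We prove three results. First, SBL attains the ideal of [1] for every dictionary exactly when $N\ge N_*$. Second, when $N>N_*$, the unmodified EM algorithm solves (1) at a dictionary-independent linear rate. Third, in the presence of noise, $N_*$ bounds the prediction error of every stationary point, again for every dictionary.

## 2 Sparse Bayesian Learning

SBL gives each column of $W$ the prior $\mathcal N(0,\Gamma)$, where $\Gamma=\mathrm{diag}(\gamma)$, and assumes white Gaussian noise of a fixed variance $\lambda$. Put $Y=T/\sqrt L$. Integrating out $W$ leaves the cost

$$\mathcal L(\gamma)=\log|\Sigma|+\mathrm{tr}(Y^\top\Sigma^{-1}Y),\qquad \Sigma\triangleq\lambda I+\Phi\Gamma\Phi^\top, \tag{3}$$

to be minimized over $\gamma\ge0$. The weight estimate is $\hat W=\Gamma\Phi^\top\Sigma^{-1}T$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_2$ is the spectral norm.

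The gradient is

$$\partial_i\mathcal L=S_i-Q_i,\qquad S_i\triangleq\phi_i^\top\Sigma^{-1}\phi_i,\qquad Q_i\triangleq\|\phi_i^\top\Sigma^{-1}Y\|^2. \tag{4}$$

We call $\gamma$ *stationary* if $\partial_i\mathcal L\ge0$ and $\gamma_i\partial_i\mathcal L=0$ for all $i$. Every local minimum is stationary.

The EM update [1, 8] is

$$\gamma_i^+=\gamma_i^2Q_i+\gamma_i(1-h_i)=\rho_i\gamma_i,\qquad h_i\triangleq\gamma_iS_i,\qquad \rho_i\triangleq1-\gamma_i\partial_i\mathcal L. \tag{5}$$

Suppose that $\gamma>0$, and that either $\lambda>0$ or the URP holds. Then $\Sigma-\gamma_i\phi_i\phi_i^\top$ is positive definite, so $h_i<1$ and $\gamma^+>0$. The usual EM inequality, which extends to $\lambda=0$ by continuity, gives

$$\mathcal L(\gamma)-\mathcal L(\gamma^+)\ge\Delta\triangleq\sum_i\psi(\rho_i),\qquad \psi(\rho)\triangleq\rho-1-\log\rho\ge\frac{(\rho-1)^2}{2\max(1,\rho)}. \tag{6}$$

We will write $\Psi$ for the $N\times k$ matrix of active columns, $X$ for the $k\times L$ matrix of sources divided by $\sqrt L$, and $C=XX^\top$. The rows of $X$ are $x_a$. If $T=\Phi W_0+E$, then $Y=\Psi X+Z$ with $Z=E/\sqrt L$. Finally, set

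$$G\triangleq\Psi^\top\Sigma^{-1}\Psi,\qquad \omega\triangleq\mathrm{tr}(GC)=\|\Sigma^{-1/2}\Psi X\|^2 .$$

## 3 Maximally Sparse Solutions via SBL

To solve (1) we take $E=0$ and $\lambda\to0$. Call $\gamma$ *non-degenerate* if $\Phi\Gamma\Phi^\top$ is invertible. At such points we may simply set $\lambda=0$, and then $\mathcal L=\log|\Sigma|+\omega$.

Assume in this section that the URP holds, that $k<N$, and that the sources are linearly independent. Then $T$ and $\Psi$ have the same range. By the URP, any set of fewer than $N$ columns whose span contains this range must include $\mathcal S$. Hence $W_0$ is the unique solution of (1).

Degenerate points therefore cause no difficulty. At such a point the limiting cost is $+\infty$ unless the selected columns span the data. If they do, the limiting cost is $-\infty$ and the limiting estimate is $W_0$. The following lemma makes the link between low cost and recovery quantitative.

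**Lemma 1.** Under these assumptions there is a constant $c_0=c_0(\Phi,W_0)$ such that every non-degenerate $\gamma$ satisfies

$$\|\hat W-W_0\|\le c_0\exp(\mathcal L(\gamma)/N).$$

*Proof*: For a set $J$ of $N$ columns, let $W_J$ be the feasible solution supported on $J$. Put $\gamma^J=\prod_{j\in J}\gamma_j$ and $p_J=\gamma^J(\det\Phi_J)^2/|\Sigma|$. By the Cauchy–Binet formula, the $p_J$ sum to one. Moreover, $\hat W=\sum_Jp_JW_J$ [13]. To check this, apply Cauchy–Binet and Cramer's rule to $\det[\Phi\Gamma(\Phi+te_i^\top)^\top]$ for each column $t$ of $T$. Note that $W_J=W_0$ whenever $J\supseteq\mathcal S$.

Let $m>0$ and $\bar m$ be the smallest and largest values of $(\det\Phi_J)^2$. Differentiating $|\Sigma|$ in $\gamma_a$ gives

$$S_a|\Sigma|\ge m\sum_{|I|=N-1,\ a\notin I}\gamma^I .$$

From each $J$ not containing $a$, delete an index $j$ with the smallest $\gamma_j$. This index satisfies $\gamma_j^N\le\gamma^J\le|\Sigma|/m$, and each set $I$ arises at most $M$ times. Thus

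$$\sum_{J\not\ni a}p_J\le M\bar m\,m^{-1-1/N}\,S_a|\Sigma|^{1/N}.$$

Sum over $a\in\mathcal S$, using $\sum_aS_a\le\|C^{-1}\|_2\,\omega$ and $\omega\le N\exp(\omega/N)$. The lemma follows with

$$c_0=MN\bar m\,m^{-1-1/N}\|C^{-1}\|_2\max_J\|W_J-W_0\|.\qquad∎$$

It remains to decide whether anything can prevent the cost from falling to $-\infty$.

## 4 Analysis of Local Minima

The test in [1, Theorem 2] examines one candidate minimum at a time. To exclude all candidates at once, we look for a single point toward which the cost decreases from everywhere.

### 4.1 A Necessary and Sufficient Condition

When $C$ is invertible, the squared distance from $x_a$ to the span of the other rows is $1/(C^{-1})_{aa}$. We may therefore define

$$v_a\triangleq\frac1{\sin\theta_a}=\sqrt{C_{aa}(C^{-1})_{aa}},\qquad d_a\triangleq C_{aa}\sin\theta_a=\sqrt{\frac{C_{aa}}{(C^{-1})_{aa}}}.$$

Set $d_i=0$ for $i\notin\mathcal S$, and let $D=\mathrm{diag}(d_a)_{a\in\mathcal S}$. The vector $d$ is the point we need.

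More generally, let $b$ be positive on $\mathcal S$ and zero elsewhere, and put $B=\mathrm{diag}(b_a)_{a\in\mathcal S}$. Define

$$F(b)\triangleq\tfrac14\mathrm{tr}\left[(B+C)(B^{-1}+C^{-1})\right]=N_*+\frac14\sum_{a\in\mathcal S}v_a\left(\frac{b_a}{d_a}+\frac{d_a}{b_a}-2\right), \tag{7}$$

so that $F(d)=N_*$. All three theorems rest on the following identity.

**Lemma 2.** Let $C$ and $\Sigma$ be invertible, with $\lambda\ge0$ and $Z$ arbitrary. Put $K_b=\frac12(B^{-1}+C^{-1})$ and $V_b=\Psi(I+BC^{-1})X$. Then

$$F(b)-\langle\nabla\mathcal L,b\rangle=\omega+\langle V_b,\Sigma^{-1}Z\rangle+\left\|B^{1/2}\left(\Psi^\top\Sigma^{-1}Y-K_bX\right)\right\|^2. \tag{8}$$

*Proof*: Expand the square. Its first term is $\sum_ab_aQ_a$. Since $BK_bC=\frac12(B+C)$, its last term is $\mathrm{tr}(BK_bCK_b)=F(b)$. The cross term, which is subtracted, equals

$$\left\langle(I+BC^{-1})X,\ GX+\Psi^\top\Sigma^{-1}Z\right\rangle=\omega+\mathrm{tr}(BG)+\langle V_b,\Sigma^{-1}Z\rangle .$$

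Now use $\mathrm{tr}(BG)=\sum_ab_aS_a$ and (4). ∎

**Theorem 1.** Let $W_0$ have $1\le k<N$ nonzero rows, and let $T=\Phi W_0$ and $\lambda=0$.

(a) If $N\ge N_*$, then for every dictionary the cost decreases strictly, and to $-\infty$, along the segment from any non-degenerate $\gamma$ to $d$. In particular, there is no non-degenerate local minimum. If $N>N_*$, there is no non-degenerate stationary point.

(b) If $N<N_*$ and $M\ge N+k$, there is a nonempty open set of URP dictionaries for which $\mathcal L$ has a strict non-degenerate local minimum that uses none of the columns in $\mathcal S$.

*Proof*: (a) Since $N_*$ is finite, $C$ is invertible. By (4), $\langle\nabla\mathcal L,\gamma\rangle=N-\omega$. Combining this with (8) at $b=d$ gives

$$\langle\nabla\mathcal L(\gamma),\gamma-d\rangle=N-N_*+\left\|D^{1/2}(G-K_d)X\right\|^2. \tag{9}$$

The left side is at most zero at a stationary point, so none exists if $N>N_*$.

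For $0<s\le1$, the point $\gamma(s)=d+s(\gamma-d)$ is non-degenerate, and (9) yields

$$s\,\frac{\mathrm d}{\mathrm ds}\mathcal L(\gamma(s))\ge N-N_*\ge0.$$

As $s\to0$, we have $|\Sigma|\to0$ because $k<N$. Meanwhile $\Sigma\succeq(1-s)\Psi D\Psi^\top$ implies $G\preceq(1-s)^{-1}D^{-1}$, so $\omega$ stays bounded. Thus $\mathcal L(\gamma(s))\to-\infty$. As a function of $s$ the cost is monotone, analytic and nonconstant, and hence strictly monotone.

(b) We first find a positive definite $k\times k$ matrix $G_0$ with

$$\mathrm{tr}(G_0C)=N,\qquad (G_0CG_0)_{aa}<(G_0)_{aa}\quad\text{for all }a. \tag{10}$$

Let $C_\eta=C+\eta I$ with $\eta>0$, and form $D_\eta$ from $C_\eta$ as $D$ was formed from $C$. Put $K=\frac12(C_\eta^{-1}+D_\eta^{-1})$. Then

$$KCK\preceq KC_\eta K=\tfrac14\left(C_\eta^{-1}+2D_\eta^{-1}+D_\eta^{-1}C_\eta D_\eta^{-1}\right),$$

and the matrix on the right has the same diagonal as $K$.

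As $\eta\to0$, $\mathrm{tr}(KC)$ tends to $N_*$. This also holds for singular $C$, since then some $(C_\eta^{-1})_{aa}$ diverges while $C_{aa}>0$. Choose $\eta$ with $\mathrm{tr}(KC)>N$. Then $G_0=NK/\mathrm{tr}(KC)$ satisfies (10).

Choose $\Psi$ with $\Psi^\top\Psi=G_0$. The matrix $YY^\top=\Psi C\Psi^\top$ has trace $N$, so some unit vector $u_1$ satisfies $\|u_1^\top Y\|=1$. Repeating the argument in the orthogonal complement produces an orthonormal basis $\widetilde\Phi=[u_1,\dots,u_N]$ with $\|u_i^\top Y\|=1$ for all $i$. Let the dictionary consist of $\Psi$, $\widetilde\Phi$, and $M-N-k$ nonzero vectors orthogonal to the range of $\Psi$.

On the face where only $\widetilde\Phi$ is used,

$$\mathcal L=\log(\det\widetilde\Phi)^2+\sum_i\left(\log\gamma_i+r_i/\gamma_i\right),$$

where $r_i$ is the squared norm of row $i$ of $\widetilde\Phi^{-1}Y$. The unique minimizer $\gamma_*$ on this face has entries $r_i=1$, so $\Sigma=I$ there.

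Every partial derivative off the face is strictly positive at $\gamma_*$. For the columns of $\Psi$ this is (10), and for the remaining columns $Q_i=0$. Hence $\gamma_*$ is a strict local minimum. The positivity of the $r_i$ and of these derivatives survives small changes of $\Phi$, with $T=\Phi W_0$ and $\gamma_*$ updated accordingly. Since URP dictionaries form an open dense set, the claim follows. ∎

For orthogonal sources $N_*=k$, and we recover the condition of [8]. For a single signal, $N_*$ is finite only when $k=1$. The special case noted in [1] is therefore the only one in which a single signal gives a guarantee for every dictionary.

### 4.2 Geometric Interpretation

Theorem 1(a) says that the sublevel sets of the cost are star-shaped about $d$. Changing the dictionary deforms these sets but does not move their center.

To see why angles appear, regard $\phi_a^\top\Sigma^{-1}Y$ as the output of a beamformer aimed at source $a$. It consists of $S_ax_a$ plus leakage from the other sources. Leakage can cancel only the part of $x_a$ lying in their span, so the output has norm at least $S_a\|x_a\|\sin\theta_a$. Stationarity limits this norm to $\sqrt{S_a}$, and so $\sqrt{S_a}\|x_a\|\le1/\sin\theta_a$.

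A non-degenerate stationary point must also satisfy

$$N=\omega=\sum_a\langle x_a,\phi_a^\top\Sigma^{-1}Y\rangle\le\sum_a\frac1{\sin\theta_a}.$$

Each source can thus sustain only a limited number of dimensions of a wrong solution. Lemma 2 replaces this estimate by the exact one.

Table 1 shows that the permitted correlations are large. For independent Gaussian weights, $\mathbb E[v_a^2]=(L-2)/(L-k-1)$ when $L>k+1$. With $L=2k$ signals and $k$ large, this gives $N_*\approx1.21k$.

| Number of sources $k$ | 2 | 4 | 7 | 10 | 15 | 19 |
|---|---|---|---|---|---|---|
| Largest correlation | 0.998 | 0.990 | 0.961 | 0.899 | 0.663 | 0.217 |

Table 1: The largest common pairwise correlation between sources for which $N_*\le N=20$, computed from (2) and rounded down.

## 5 Analysis of Convergence

The absence of local minima does not by itself guarantee that EM succeeds. The update (5) moves small hyperparameters very slowly, so a true column might be neglected for a long time. We control this with the potential

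$$U(\gamma)\triangleq\sum_{a\in\mathcal S}d_a/\gamma_a,$$

which is suggested by the interpretation of EM as mirror descent [14].

Let $v=\max_av_a$. Put $\beta=\|Z\|_2^2/\lambda$, with $\beta=0$ in the noiseless case $Z=0$, $\lambda=0$.

**Lemma 3.** Let $C$ be invertible, and assume $\lambda>0$ or the URP. For every $\gamma>0$ there is a vector $b$, with $0<b_a\le2d_a$ on $\mathcal S$ and zero elsewhere, such that

$$F(b)-\langle\nabla\mathcal L(\gamma),b\rangle\le N_*+U(\gamma)-U(\gamma^+)+8v(1+\beta)\Delta. \tag{11}$$

*Proof*: We use $-\partial_a\mathcal L=(\rho_a-1)/\gamma_a$ and treat each source separately.

If $\rho_a\ge1/2$, take $b_a=d_a/\rho_a$. Then $-b_a\partial_a\mathcal L=d_a/\gamma_a-d_a/\gamma_a^+$ exactly. By (6) and (7), the contribution to $F(b)-N_*$ is $v_a(\rho_a-1)^2/(4\rho_a)\le v_a\psi(\rho_a)$.

If $\rho_a<1/2$, take $b_a=d_a$. This contributes nothing to $F(b)-N_*$, and

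$$-b_a\partial_a\mathcal L=\frac{d_a}{\gamma_a}-\frac{d_a}{\gamma_a^+}+\frac{d_a}{\gamma_a^+}(\rho_a-1)^2. \tag{12}$$

We need a lower bound on $\gamma_a^+$. Since $\rho_a\ge1-h_a$, we have $h_a>1/2$. Put $\hat x_a=\gamma_a\phi_a^\top\Sigma^{-1}Y$, so that $\gamma_a^+=\|\hat x_a\|^2+\gamma_a(1-h_a)$.

The signal part of $\hat x_a$ is $h_ax_a$ plus a combination of the other sources. Its norm is therefore at least $h_a\|x_a\|\sin\theta_a=h_a\sqrt{d_a/v_a}$. For the noise part, $\Sigma\succeq\lambda I+\gamma_a\phi_a\phi_a^\top$ gives $S_a\ge\lambda\|\Sigma^{-1}\phi_a\|^2+\gamma_aS_a^2$, and hence

$$\|\gamma_a\phi_a^\top\Sigma^{-1}Z\|^2\le\beta\gamma_a(1-h_a).$$

The triangle and Cauchy–Schwarz inequalities now give

$$\tfrac12\sqrt{d_a/v_a}\le\|\hat x_a\|+\sqrt{\beta\gamma_a(1-h_a)}\le\sqrt{(1+\beta)\gamma_a^+}.$$

By (6), the last term of (12) is thus at most $8v_a(1+\beta)\psi(\rho_a)$. Summing over $a$ proves (11). ∎

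**Theorem 2.** Let $\Phi$ satisfy the URP, let $T=\Phi W_0$ and $\lambda=0$, and suppose that $g\triangleq N-N_*>0$. From any $\gamma_{(0)}>0$, the $n$-th EM estimate satisfies

$$\|\hat W_{(n)}-W_0\|\le c_0\exp\left(\frac{\mathcal L(\gamma_{(0)})}{N}-\frac{g\,\bigl(ng-2U(\gamma_{(0)})\bigr)}{2N(M+8vg)}\right). \tag{13}$$

*Proof*: At each step, Lemmas 2 and 3 give

$$\omega\le N_*+U(\gamma)-U(\gamma^+)+8v\Delta.$$

Also $1-\rho\le\sqrt{2\psi(\rho)}$ by (6), so

$$N-\omega=\sum_i(1-\rho_i)\le\sqrt{2M\Delta}\le\frac g2+\frac{M\Delta}{g}.$$

Adding the two inequalities, we obtain

$$g/2\le U(\gamma)-U(\gamma^+)+(8v+M/g)\Delta.$$

Sum over $n$ steps. Since $U\ge0$, (6) yields

$$\mathcal L(\gamma_{(0)})-\mathcal L(\gamma_{(n)})\ge\frac{g\,\bigl(ng-2U(\gamma_{(0)})\bigr)}{2(M+8vg)}.$$

Lemma 1 completes the proof. ∎

The dictionary enters (13) only through the prefactor. If $v$ is bounded and $g$ is proportional to $N$, the bound gains a digit of accuracy every $O(M/N)$ iterations, however coherent the columns are. If the initial variances are at least $\max_aC_{aa}$, then $U(\gamma_{(0)})\le k$.

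The threshold is sharp for EM as well. In the setting of Theorem 1(b), the EM map is continuous near $\gamma_*$, fixes $\gamma_*$, and does not increase the cost. Since the minimum is strict, iterates started sufficiently near $\gamma_*$ remain near it, and their estimates stay away from $W_0$.

## 6 Noisy Measurements

With noise, nearly parallel columns cannot be told apart. The meaningful goal for an arbitrary dictionary is then a small prediction error $\|\Phi(\hat W-W_0)\|^2$. An oracle that knows $\mathcal S$ incurs about $\sigma^2kL$ at noise variance $\sigma^2$. For well-conditioned dictionaries, the minimax order is $\sigma^2k(L+\log(M/k))$ [4].

### 6.1 A Bound for Every Stationary Point

Let $\kappa\triangleq\|D^{1/2}C^{-1}D^{1/2}\|_2$. The diagonal entries of this matrix are the $v_a$, so $\kappa\ge v\ge1$ and $N_*\le\kappa k$. Since $d_a\le C_{aa}$, $\kappa$ is at most the reciprocal of the smallest eigenvalue of the source correlation matrix.

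**Theorem 3.** Let $\Phi$ be any dictionary with $M\ge3$, not necessarily satisfying the URP, and let the sources be linearly independent. Let $T=\Phi W_0+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. Fix $0<\varepsilon\le1/4$ and

$$\lambda\ge\sigma^2\left(1+6\varepsilon+\frac{252\,\kappa^2\log M}{\varepsilon^2L}\right). \tag{14}$$

With probability at least $1-6M^{-k}$, both of the following hold.

(a) Every stationary point satisfies $\|\Phi(\hat W-W_0)\|^2\le5\varepsilon^{-2}\lambda LN_*$.

(b) For every $\gamma_{(0)}>0$ and $n\ge1$, the average $\bar W$ of the EM estimates $\hat W_{(0)},\dots,\hat W_{(n-1)}$ satisfies

$$\|\Phi(\bar W-W_0)\|^2\le\varepsilon^{-2}\lambda L\,(5N_*+4R_n/n),$$

where

$$R_n=U(\gamma_{(0)})+8v(1+\beta)\bigl(\mathcal L(\gamma_{(0)})-N\log\lambda\bigr)+\sum_i\log\left(1+n\gamma_{(0),i}\|\phi_i\|^2/\lambda\right).$$

*Proof*: The difficulty is that $\gamma$ depends on the noise. We handle it by writing the smoothing matrix $H\triangleq I-\lambda\Sigma^{-1}$ as an average of finitely many fixed projections, using an identity from determinantal sampling [15].

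*Step 1: reduction to projections.* For any set $J$ of columns, let $P_J$ project onto their span and put $P_J^\perp=I-P_J$. We have

$$|\Sigma/\lambda|=\sum_J\lambda^{-|J|}\gamma^J\,|\Phi_J^\top\Phi_J|.$$

Let $\pi_J$ be the terms of this sum, normalized to total one. Appending a column $u$ with hyperparameter $\lambda$ multiplies the left side by $1+\lambda u^\top\Sigma^{-1}u$. It multiplies the right side by $\sum_J\pi_J(1+\|P_J^\perp u\|^2)$. Since $u$ is arbitrary,

$$\lambda\Sigma^{-1}=\sum_J\pi_JP_J^\perp,\qquad H=\sum_J\pi_JP_J. \tag{15}$$

Only linearly independent sets carry weight. Hence $f\triangleq k+\mathrm{tr}H$ equals $\sum_J\pi_J(|J|+k)$.

*Step 2: the noise event.* All the matrices $V_b$ lie in a fixed linear space $\mathcal V$ of dimension at most $k+1$. Let $\Pi_J$ be the orthogonal projection of $\mathbb R^{N\times L}$ onto $P_J^\perp\mathcal V$. The variables $\|P_JE\|^2/\sigma^2$ and $\|\Pi_JE\|^2/\sigma^2$ are chi-squared, with at most $L|J|$ and $k+1$ degrees of freedom respectively.

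A chi-squared variable with $r$ degrees of freedom exceeds $r+2\sqrt{rx}+2x$ with probability at most $e^{-x}$ [16]. Apply this with $x=(|J|+k)\log M$. The failure probabilities sum to at most $2M^{-k}(1+1/M)^M<6M^{-k}$. Outside this event, (14) gives, for all $J$,

$$\|P_JZ\|^2\le\sigma^2\left(1+\varepsilon+\frac{3\log M}{\varepsilon L}\right)(|J|+k)\le(1-2\varepsilon)\lambda\,(|J|+k), \tag{16}$$

$$\|\Pi_JZ\|^2\le\frac{7\sigma^2\log M}{L}(|J|+k)\le\frac{\varepsilon^2\lambda}{36\kappa^2}(|J|+k). \tag{17}$$

The rest of the proof is deterministic. Steps 3 and 4 hold for every $\gamma\ge0$ and every $b$ with $0<b_a\le2d_a$.

*Step 3: the error and the radial derivative.* Put $z=\|H^{1/2}Z\|^2/\lambda$. By (15) and (16), $z\le(1-2\varepsilon)f$. Therefore

$$(\sqrt\omega+\sqrt z)^2\le\frac\omega\varepsilon+\frac z{1-\varepsilon}\le\frac\omega\varepsilon+(1-\varepsilon)f.$$

We have $\Phi(\hat W-W_0)/\sqrt L=HZ-\lambda\Sigma^{-1}\Psi X$. The matrices $H$ and $\lambda\Sigma^{-1}$ commute and lie between $0$ and $I$, so

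$$\|\Phi(\hat W-W_0)\|^2\le\lambda L(\sqrt\omega+\sqrt z)^2\le\varepsilon^{-2}\lambda L\,(\omega+\varepsilon^2f). \tag{18}$$

Next, (4) gives $\langle\nabla\mathcal L,\gamma\rangle=\mathrm{tr}H-\|H^{1/2}\Sigma^{-1/2}Y\|^2$. The last norm is at most $\sqrt\omega+\sqrt z$, and hence

$$\langle\nabla\mathcal L,\gamma\rangle+k\ge\varepsilon f-\omega/\varepsilon. \tag{19}$$

*Step 4: the noise term in Lemma 2.* We can write $V_b=\Psi X(I+X^\top C^{-1}BC^{-1}X)$, and

$$\|X^\top C^{-1}BC^{-1}X\|_2=\|B^{1/2}C^{-1}B^{1/2}\|_2\le2\kappa.$$

Thus $\|\Sigma^{-1/2}V_b\|\le3\kappa\sqrt\omega$. By (15), (17) and Cauchy–Schwarz,

$$|\langle V_b,\Sigma^{-1}Z\rangle|\le\frac1\lambda\sum_J\pi_J\|P_J^\perp V_b\|\,\|\Pi_JZ\|\le\frac\varepsilon2\sqrt{\omega f}\le\frac14(\omega+\varepsilon^2f).$$

Lemma 2 now gives $F(b)-\langle\nabla\mathcal L,b\rangle\ge\frac34\omega-\frac14\varepsilon^2f$. Adding $\varepsilon/2$ times (19) turns the right side into $\frac14(\omega+\varepsilon^2f)$. With (18), we conclude that

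$$\|\Phi(\hat W-W_0)\|^2\le\frac{4\lambda L}{\varepsilon^2}\left[F(b)-\langle\nabla\mathcal L,b\rangle+\frac\varepsilon2\bigl(\langle\nabla\mathcal L,\gamma\rangle+k\bigr)\right]. \tag{20}$$

*Step 5: conclusion.* At a stationary point take $b=d$. The bracket in (20) is then at most $N_*+k/8\le\frac98N_*$, which proves (a).

Along the EM sequence, take $b$ from Lemma 3 and sum (20). The terms in $U$ telescope. The terms $\Delta$ total at most $\mathcal L(\gamma_{(0)})-N\log\lambda$, by (6) and $\mathcal L\ge N\log\lambda$. The bound

$$\langle\nabla\mathcal L,\gamma\rangle=\sum_i(1-\rho_i)\le\sum_i\log(\gamma_i/\gamma_i^+)$$

also telescopes. Its total is at most the last sum in $R_n$, because

$$\frac1{\gamma_i^+}\le\frac1{\gamma_i(1-h_i)}=\frac1{\gamma_i}+\phi_i^\top(\Sigma-\gamma_i\phi_i\phi_i^\top)^{-1}\phi_i\le\frac1{\gamma_i}+\frac{\|\phi_i\|^2}\lambda.$$

Convexity of the squared error gives (b). ∎

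Taking $\varepsilon=1/4$ and equality in (14), the error is $O\bigl(\sigma^2N_*(L+\kappa^2\log M)\bigr)$. For bounded $\kappa$ this is $O(\sigma^2k(L+\log M))$. Since $L\ge k$, this is the minimax order stated above.

The same order is reached in polynomially many iterations. Suppose that the columns have unit norm and that all initial variances equal some $\bar\gamma\ge\max_aC_{aa}$. Initially $U\le k$ and $\omega\le k$, while (16) applied to a basis gives $\|Z\|^2\le\lambda(N+k)$. Hence $R_n$ is at most a polynomial in $M$ and $v$ times $\log(2+n\bar\gamma/\lambda)$.

### 6.2 Comparison with the Group Lasso

The group lasso minimizes $\frac12\|T-\Phi W\|^2+\mu\sum_i\|w_i\|$, where the $w_i$ are the rows of $W$. It has no comparable guarantee, even for two orthogonal sources. The following example is in the spirit of the lower bounds in [17].

Let $\phi_1,\phi_2$ be unit vectors in the span of $e_1,e_2$, at distance $1/(6\sqrt N)$ from each other. Let the other columns be $e_3,\dots,e_N$, with one of them repeated. Place large orthogonal sources on $\phi_1$ and $\phi_2$. With probability tending to one as $N$ grows, $\|E\|\le2\sigma\sqrt{NL}$ and the last $N-2$ rows of $E$ have total norm at least $\frac56\sigma\sqrt{NL}$.

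If $\mu\le\sigma\sqrt L/2$, each of the corresponding residual rows has norm at most $\mu$. The fit then absorbs enough noise to make the prediction error at least $\sigma^2NL/9$.

If $\mu>\sigma\sqrt L/2$, suppose that the error is at most $\sigma^2NL$. The residual then has norm at most $3\sigma\sqrt{NL}$. For sufficiently large sources, the unit directions $\hat u_1,\hat u_2$ of the two estimated rows are at least distance one apart. The optimality conditions give the contradiction

$$\mu\le\mu\|\hat u_1-\hat u_2\|=\|(\phi_1-\phi_2)^\top(T-\Phi\hat W)\|\le\sigma\sqrt L/2.$$

The group lasso therefore has error at least $\sigma^2NL/9$ for every $\mu$, the same order as using the raw data. On this problem, Theorem 3 bounds the error of every SBL stationary point by $O(\sigma^2(L+\log N))$.

## 7 Discussion

Standard guarantees for sparse recovery ask that the columns of the dictionary be well separated. SBL allows this requirement to be moved to the rows of the weights. The reason is visible in (9): the dictionary and the current hyperparameters enter the right side only through a square, which can never work against descent toward $d$.

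Some assumption on the weights is to be expected. For a single signal, unless $\mathrm{NP}\subset\mathrm{P/poly}$, no polynomial-time estimator with $k$-sparse output attains the optimal prediction rate on every dictionary [18]. Chandrasekaran, Meka and Stavropoulos [19] handle arbitrary dictionaries by drawing the support at random, and obtain an error per coordinate that decays as $N^{-1/2}$. Theorem 3 instead assumes several signals with linearly independent sources. It holds for every support and gives the optimal $N^{-1}$ decay.

Two limits of the results should be kept in mind. The positive statements require $L\ge k$, and Theorem 1(b) shows that no guarantee against local minima can cover all dictionaries otherwise. Also, $N_*$ is a worst-case threshold. A particular dictionary may be free of spurious minima below it, and EM may avoid those that do exist.
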